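# When Does the pNML Measure Learnability? A Geometric Answer for Over-Parameterized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression, the regret of the Predictive Normalized Maximum Likelihood (pNML) learner is an explicit function of the leverage of the test point. Bibas, Fogel and Feder read this regret as a measure of learnability and conjectured that it plays the same role for other over-parameterized classes. We determine when this holds for regression under an arbitrary norm constraint. We allow the reference learner to be any rule, linear or not, and compare the best resulting pNML with the best of all learners by their leave-one-out regret on individual sequences. The worst ratio over designs lies between $C/3$ and $O(C\log 2C)$, where $C$ is the cotype 2 constant of the feature space. Thus the pNML is minimax optimal up to a constant exactly under cotype 2, and in that case a ridge penalty suffices. For the lasso and for shallow ReLU networks, there are learnable problems on which the pNML fails under every penalty. When labels and predictions are bounded, a local form of the conjecture holds for every norm.

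## I. Introduction

A model with more parameters than samples can still predict well at some test points. Universal learning offers a way to identify these points without assumptions on the data. A reference learner, or *genie*, fits a model to the training set together with a tentative test label. The pNML learner [2], [3] records the density that this model gives to the tentative label and normalizes over all labels. The logarithm $\Gamma$ of the normalization factor is its regret against the genie, whatever the true label is.

Bibas, Fogel and Feder [1] showed that for least squares and ridge regression

$$\Gamma=\log\frac1{1-h},$$

where $h$ is the leverage of the test point. This regret is small along the leading eigenvectors of the training data, which form a "learnable space". They conjectured that the local learnability of other over-parameterized classes can also be read from the pNML.

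The conjecture is informal, and a small $\Gamma$ alone is not enough: a genie that ignores the labels has $\Gamma=0$. The genie must also fit nearly as well as the best model in the class. Let each sample serve in turn as the test. Then the genie's excess loss plus the sum of the $\Gamma$'s is exactly the leave-one-out regret of the pNML. We therefore ask whether some genie makes this sum comparable to the smallest regret that any learner can guarantee.

The paper has three contributions.

1. If the feature space has cotype 2, the answer is yes on every design. The formula of [1] remains valid after a linear change of features that does not use the labels.
2. Without cotype 2, the answer is no for every genie. The reason is that outliers force the pNML to pay for the complexity of the class under heavy-tailed noise, while the optimal learner pays at most its Gaussian width.
3. For bounded labels and predictions the obstruction disappears up to logarithms. A single genie then has small pNML regret on every subset of the sample on which the class is learnable.

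Section II reviews related work, and Section III defines the problem and states the main theorem. Section IV gives basic estimates. Section V constructs the optimal regularization, and Section VI proves the converse. Section VII treats the learnable space, Section VIII gives examples, and Section IX concludes.

## II. Related Works

**The pNML.** Mourtada and Gaïffas [5] showed that for unconstrained linear regression the excess risk of the pNML is at most twice the well-specified minimax risk. They also bounded a ridge variant on Euclidean balls. Minimum-norm and luckiness variants appear in [6], [7]. Fogel and Feder [4] developed the leave-one-out criterion used here and showed that the usual pNML can fail on a simple learnable class. These works analyze particular genies. Our converse covers all genies at once.

**Geometry and optimality.** Mourtada [8] characterized the *sequential* regret of Gaussian models and showed that Gaussian predictors are optimal up to constants on ellipsoids. In mean estimation, linear rules are nearly minimax on quadratically convex orthosymmetric sets [9], and Neykov [10] studies near-optimal estimation on type 2 bodies. In online convex optimization, a suitable regularizer is nearly optimal in general geometries [11]. We find that for the pNML, even arbitrary nonlinear regularization does not remove the geometric condition.

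**Tools.** Lemma 2 combines the classical duality for cotype with Pisier's polynomial filter from the theory of $K$-convexity [12]. Lemma 3 uses the regularizing effect of gradient flows [13]. Identity (12) is an instance of the zero-bias transformation [14]. The genie of Section VII is a perturbed leader, analyzed by smoothing as in [15].

## III. Formal Problem Definition

The features $x_1,\dots,x_N$ lie in a real Banach space $\mathcal X$. Unlike in [1], $N$ includes the test sample. The hypotheses are

$$p_\theta(y|x)=\varphi(y-\langle\theta,x\rangle),\qquad \theta\in\mathcal X^*,\quad \|\theta\|_*\le1,$$

where $\varphi$ is the standard normal density. Other radii and noise levels reduce to this case by rescaling. Only the set of fitted values matters:

$$A=\{(\langle\theta,x_i\rangle)_{i\le N}:\|\theta\|_*\le1\}\subset\mathbb R^N.$$

It is compact, convex and symmetric, and $\max_{a\in A}\langle a,c\rangle=\|\sum_i c_ix_i\|$. The definitions below make sense for any compact $A$. We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian variable or vector.

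A *learner* $q$ knows all the features. For each $i$ it assigns a density $q_i(\cdot|y_{-i})$ to the $i$-th label given the others. Its leave-one-out regret and the minimax regret are

$$R(q,y)=\max_{a\in A}\sum_{i=1}^N\log\frac{\varphi(y_i-a_i)}{q_i(y_i|y_{-i})},\qquad R^*(A)=\inf_q\sup_{y\in\mathbb R^N}R(q,y).$$

Dividing by $N$ gives the regret per test sample.

A *genie* is any measurable map $g:\mathbb R^N\to A$, and it may depend on the design. Its pNML learner $q^g$ is

$$q^g_i(t|y_{-i})=\frac{\varphi(t-g_i(y_{-i},t))}{K_i},\qquad K_i=\int\varphi(t-g_i(y_{-i},t))\,dt.$$

With $\Gamma_i=\log K_i$, we have

$$R(q^g,y)=\Delta(y)+\sum_i\Gamma_i,\qquad \Delta(y)=\frac{|y-g(y)|^2-\operatorname{dist}^2(y,A)}2\ge0.\tag{1}$$

Define the regret of the best pNML, and the price of using a pNML, by

$$R_{\rm pNML}(A)=\inf_g\sup_yR(q^g,y),\qquad \mathcal P(\mathcal X)=\sup\frac{R_{\rm pNML}(A)}{R^*(A)}.$$

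The last supremum is over all $N$ and all nonzero designs.

The Gaussian *cotype 2 constant* of $\mathcal X\ne\{0\}$ is the least $C\in[1,\infty]$ such that every finite family satisfies

$$\Big(\sum_j\|x_j\|^2\Big)^{1/2}\le C\,\mathbb E\Big\|\sum_jZ_jx_j\Big\|.\tag{2}$$

The space has cotype 2 if $C<\infty$.

**Theorem 1.** *For every nonzero Banach space,*

$$\frac C3\le\mathcal P(\mathcal X)\le24\,C\,(8+\log_2C).$$

*In particular, the pNML can be made minimax optimal up to a constant on all designs if and only if $\mathcal X$ has cotype 2.*

The upper bound is proved in Section V and the lower bound in Section VI.

## IV. pNML Evaluation

Fix $y_{-i}$ and put $\gamma(t)=g_i(y_{-i},t)$. Since $K_i=\mathbb E\,e^{Z\gamma(Z)-\gamma(Z)^2/2}$, Jensen's inequality gives

$$\Gamma_i\ge\mathbb E\big[Z\gamma(Z)-\tfrac12\gamma(Z)^2\big].\tag{3}$$

If $\gamma$ is nondecreasing, with generalized inverse $t(\cdot)$, then

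$$K_i=1+\int_{\inf\gamma}^{\sup\gamma}\varphi(t(v)-v)\,dv\ \ge1.\tag{4}$$

To see this, write $\varphi(t-\gamma(t))=\varphi(t-\inf\gamma)-\int_{\inf\gamma}^{\gamma(t)}\varphi'(t-v)\,dv$ and integrate over $t$ first.

A *penalized* genie minimizes $|y-a|^2/2+\Psi(a)$ over $A$, for an arbitrary penalty $\Psi$ that does not depend on the labels. Comparing its optimality conditions at two values of $t$ shows that $\gamma$ is nondecreasing. Hence such a genie has $\Gamma_i\ge0$.

**Lemma 1.** *Let $A$ be compact.*

*(a) Let $Y$ be the sum of a square-integrable vector and an independent nondegenerate Gaussian vector. If $J$ is its Fisher information matrix, then*

$$R^*(A)\ge\frac12\sum_i\log\frac1{J_{ii}}+\frac{N-\mathbb E\operatorname{dist}^2(Y,A)}2.$$

*(b) With $\mathcal W(A)=\int\max_{a\in A}\prod_i\varphi(y_i-a_i)\,dy$,*

$$R^*(A)\le\log\mathcal W(A)\le\mathbb E\max_{a\in A}\langle Z,a\rangle.$$

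*Proof.* (a) The expected loss of $q_i$ is at least the conditional entropy of $Y_i$ given $Y_{-i}$. A density on the line with Fisher information $j$ has entropy at least $\frac12\log(2\pi e/j)$ [16]. Applying this conditionally and using Jensen's inequality bounds the expected loss below by $\frac12\log(2\pi e/J_{ii})$. Sum over $i$.

(b) Let $p(y)=\max_a\prod_i\varphi(y_i-a_i)/\mathcal W(A)$ be Shtarkov's density [17]. Order the samples uniformly at random, and let $P_i$ be the set of predecessors of $i$. The function $t\mapsto\exp\mathbb E\log p(Y_i=t\,|\,y_{P_i})$ has integral at most one. Let $q_i$ be its normalization. The chain rule gives $\sum_i\log q_i(y_i|y_{-i})\ge\log p(y)$, which proves the first inequality. The second is McMullen's inequality [18], applied to the convex hull of $A$; see also [8]. ∎

Taking $Y=Z$ in (a) gives

$$R^*(A)\ge\mathbb E\max_{a\in A}\big(\langle Z,a\rangle-\tfrac12|a|^2\big).\tag{5}$$

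In particular, $R^*(A)>0$ on every nonzero design.

## V. pNML with Regularization

Let $V=\operatorname{span}A$. A symmetric matrix with range $V$ is always inverted on $V$.

**Theorem 2.** *Suppose $C<\infty$, and put $\kappa=8C(8+\log_2C)$. For every nonzero design there is a positive semidefinite matrix $\Lambda$ with range $V$ such that the ridge genie*

$$g(y)=\arg\min_{a\in A}\big\{|y-a|^2+a^T\Lambda^{-1}a\big\}$$

*and the leverages $\ell_i=(\Lambda(I+\Lambda)^{-1})_{ii}$ satisfy, for all $y$,*

$$\Gamma_i\le\log\frac1{1-\ell_i},\qquad\sum_i\log\frac1{1-\ell_i}\le2\kappa R^*(A),\qquad\Delta(y)\le\kappa R^*(A).$$

*If $\mathcal X$ is a Hilbert space, $\Lambda$ can be taken to be a multiple of the Gram matrix.*

By (1), this gives $\mathcal P(\mathcal X)\le3\kappa$. The main task is to bound $R^*$ below by the logarithms of the leverages, which can be much larger than the effective dimension. We do this by constructing labels that are hard for every learner.

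### A. Choice of the penalty

Put $A_0=A/\kappa$. Consider symmetric matrices $H$ with range $V$ whose nonzero eigenvalues lie in $(0,1)$. Write

$$h_i=H_{ii},\qquad d=\operatorname{tr}H,\qquad D=\operatorname{diag}\Big(\frac1{1-h_i}\Big),\qquad\Sigma=\frac{D+(I-H)^{-1}}2.$$

Since $(H^2)_{ii}\ge h_i^2$, we have $\operatorname{tr}\Sigma(H-H^2)\le d$. We claim that $H$ can be chosen so that

$$H\Sigma H\in\operatorname{conv}\{aa^T:a\in A_0\},\qquad\max_{a\in A_0}a^T(H^{-1}-I)a\le d.\tag{6}$$

To find it, minimize

$$\max_{a\in A_0}a^T(H^{-1}-I)a-\frac12\sum_i\log(1-h_i)-\frac12\log\det(I-H).$$

All three terms are nonnegative. Their sum tends to infinity when an eigenvalue on $V$ tends to $0$ or $1$, so a minimizer exists. The first-order condition for a maximum of smooth functions says that $H\Sigma H$ is a convex combination of matrices $aa^T$ with $a$ a maximizer. The maximum therefore equals

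$$\operatorname{tr}\big[H\Sigma H(H^{-1}-I)\big]=\operatorname{tr}\Sigma(H-H^2)\le d.$$

This proves (6).

In the Hilbert case, $A_0=\{a\in V:a^TG^{-1}a\le1\}$, where $G$ is a multiple of the Gram matrix. Here we take $H=G(G+\lambda I)^{-1}$, with $\lambda$ solving $\lambda=\operatorname{tr}H$. Then $H^{-1}-I=dG^{-1}$ on $V$ and $\operatorname{tr}(G^{-1}H\Sigma H)\le1$, so (6) holds again.

We will use four consequences:

$$\max_{a\in A_0}a^T\Sigma^{-1}a\le2d,\qquad D\preceq2\Sigma,\qquad\operatorname{tr}D\Sigma^{-1}\le N,\qquad\operatorname{tr}\Sigma(I-H)^2\le N-\frac d2.\tag{7}$$

The first follows from $\Sigma^{-1}\preceq2(I-H)$ and from $I-H\preceq H^{-1}-I$ on $V$. The second is immediate. For the third, operator convexity of the inverse gives $\Sigma^{-1}\preceq(D^{-1}+I-H)/2$. The fourth uses $((I-H)^2)_{ii}\le1-h_i$.

### B. A Gaussian vector that nearly lies in the class

For labels $Y=\Sigma^{1/2}Z$, the natural fit is $HY=BZ$, where $B=H\Sigma^{1/2}$. This fit need not lie in $A$. The next lemma moves it into a multiple of $A_0$, with an error that is exponentially small in the multiple.

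**Lemma 2.** *For each integer $m\ge1$ there is a measurable function $e$ such that $BZ+e(Z)\in2mC\,A_0$ almost surely and*

$$\mathbb E\,e(Z)=0,\qquad\mathbb E\,e(Z)Z^T=0,\qquad\mathbb E\,e(Z)^T\Sigma^{-1}e(Z)\le4C^2d\,2^{-m}.$$

*Proof.* We first find $f:\mathbb R^N\to CA_0$ with $\mathbb Ef(Z)Z^T=B$. Write $\|c\|_0=\max_{a\in A_0}\langle a,c\rangle$. This seminorm satisfies (2).

By (6), $BB^T=\sum_jp_ja_ja_j^T$ for a probability vector $(p_j)$ and points $a_j\in A_0$. Polar decomposition gives $B=\sum_j\sqrt{p_j}\,a_ju_j^T$ with $\sum_ju_ju_j^T\preceq I$. For any matrix $Q$,

$$\operatorname{tr}Q^TB\le\Big(\sum_j\|Qu_j\|_0^2\Big)^{1/2}\le C\,\mathbb E\Big\|Q\sum_jZ_ju_j\Big\|_0\le C\,\mathbb E\|QZ\|_0.$$

The right side is the support function of the compact convex set $\{\mathbb Ef(Z)Z^T:f\in CA_0\text{ a.s.}\}$. Hence $B$ lies in this set, and $f$ exists.

Expand $f=\sum_{l\ge0}f_l$ by Hermite degree, so that $f_1(z)=Bz$. For $|t|\le1$ the function

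$$T_tf(z)=\mathbb Ef\big(tz+\sqrt{1-t^2}\,Z\big)=\sum_lt^lf_l(z)$$

takes values in $CA_0$.

Bernstein's inequality gives $|p'(0)|\le2m\max_{|t|\le1/2}|p(t)|$ for polynomials of degree at most $m$. By Hahn–Banach there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2m$, with $\int t^l\,d\nu=\mathbf 1\{l=1\}$ for $0\le l\le m$. For $l>m$ it satisfies $|\int t^l\,d\nu|\le m2^{-m}$.

Define $e$ by $Bz+e(z)=\int T_tf(z)\,d\nu(t)$. This vector lies in $2mC\,A_0$, and $e$ has only Hermite degrees above $m$. By orthogonality and (7),

$$\mathbb E\,e^T\Sigma^{-1}e\le m^24^{-m}\cdot2C^2d\le4C^2d\,2^{-m}.\qquad∎$$

### C. Hard labels

The error $e$ is small only relative to $\Sigma$, and its Euclidean length may be huge. We therefore add it to the labels, and then restore their smoothness with a smaller independent copy of the same construction.

Let $\mathcal I(W)=\mathbb E|\nabla\log p_W(W)+W|^2$ be the Fisher information relative to the standard Gaussian. We use the following estimate [13, Theorem 4.3.2 and Section 11.2]. If $U$ and $W$ are square-integrable and $Z$ is independent of $U$, then for $t>0$

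$$\mathcal I\big(e^{-t}U+\sqrt{1-e^{-2t}}\,Z\big)\le\mathcal I(W)+t^{-2}\,\mathbb E|U-W|^2.\tag{8}$$

This is the slope estimate for the Ornstein–Uhlenbeck flow, viewed as the Wasserstein gradient flow of relative entropy.

**Lemma 3.** $R^*(A)\ge\frac12\sum_i\log D_{ii}$.

*Proof.* Let $m_j=\lceil12+2\log_2C\rceil+3j$, and let $e_j$ be the function of Lemma 2 for $m=m_j$. Take independent standard Gaussian vectors $Z_0,Z_1,\dots$ and set

$$\varepsilon_j=\Sigma^{-1/2}e_j(Z_j),\qquad v_j=\sum_{l=0}^j4^{-l},\qquad U_j=\sum_{l=0}^j2^{-l}(Z_l+\varepsilon_l),\qquad W_j=\frac{U_j+2^{-j-1}Z_{j+1}}{\sqrt{v_{j+1}}}.$$

Put $W_{-1}=Z_0$. The labels are $Y=\Sigma^{1/2}W_r$, where $r$ will tend to infinity.

*Distance to the class.* Let

$$a=v_{r+1}^{-1/2}\sum_{j=0}^r2^{-j}\big(BZ_j+e_j(Z_j)\big).$$

Since $\sum_{j\ge0}2^{-j}\,2m_jC=4C(m_0+3)\le\kappa$, we have $a\in A$. Moreover,

$$Y-a=(I-H)\Sigma^{1/2}\bar Z+v_{r+1}^{-1/2}2^{-r-1}BZ_{r+1},$$

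where $\bar Z=v_{r+1}^{-1/2}\sum_{j\le r+1}2^{-j}Z_j$ is standard Gaussian. By (7),

$$\mathbb E\operatorname{dist}^2(Y,A)\le N-d/2+o(1).\tag{9}$$

*Fisher information.* Apply (8) with $U=U_j/\sqrt{v_j}$, $W=W_{j-1}$ and $e^{-2t}=v_j/v_{j+1}$. Here $U-W=2^{-j}\varepsilon_j/\sqrt{v_j}$, and $t\ge(1-e^{-2t})/2\ge4^{-j}/11$. Thus

$$\mathcal I(W_j)\le\mathcal I(W_{j-1})+121\cdot4^j\,\mathbb E|\varepsilon_j|^2\le\mathcal I(W_{j-1})+484\,C^2d\,2^{-m_0-j}.$$

Since $\mathcal I(W_{-1})=0$, summing gives $\mathcal I(W_r)\le d/4$.

Put $w=\nabla\log p_{W_r}(W_r)+W_r$. Integration by parts shows that the Fisher matrix of $W_r$ is

$$\mathbb Eww^T+2I-\mathbb EW_rW_r^T.$$

The errors $\varepsilon_j$ are uncorrelated with every $Z_l$, so $\mathbb EW_rW_r^T\succeq I$. The Fisher matrix $J$ of $Y$ therefore satisfies

$$J\preceq\Sigma^{-1/2}\big(I+\mathbb Eww^T\big)\Sigma^{-1/2}.$$

By (7), $\operatorname{tr}DJ\le N+2\mathcal I(W_r)\le N+d/2$. Using $\log x\le x-1$, we obtain

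$$\sum_i\log\frac1{J_{ii}}\ge\sum_i\log D_{ii}+N-\operatorname{tr}DJ\ge\sum_i\log D_{ii}-\frac d2.\tag{10}$$

Insert (9) and (10) into Lemma 1(a) and let $r\to\infty$. ∎

### D. Proof of Theorem 2

Take $\Lambda=\kappa H(I-H)^{-1}$. By (6), $a^T\Lambda^{-1}a\le\kappa d$ on $A$. Also $d\le\sum_i\log D_{ii}\le2R^*(A)$. Hence $\Delta\le\kappa d/2\le\kappa R^*(A)$.

The function

$$s\mapsto\min\big\{c^T\big(I+sH(I-H)^{-1}\big)c:\ c_i=1\big\}$$

is concave. Its values at $s=0,1,\kappa$ are $1$, $D_{ii}$ and $1/(1-\ell_i)$. Therefore

$$\frac1{1-\ell_i}\le1+\kappa(D_{ii}-1)\le D_{ii}^{\kappa}.$$

Lemma 3 now gives the bound on the sum.

Finally, increase $y_i$ by $\delta>0$ and let $b$ be the change in $g$. The optimality conditions give $b^T(I+\Lambda^{-1})b\le\delta b_i$, and Cauchy–Schwarz gives $b_i^2\le\ell_i\,b^T(I+\Lambda^{-1})b$. Hence $0\le b_i\le\ell_i\delta$. The residual $t-g_i(y_{-i},t)$ thus increases with slope at least $1-\ell_i$, and so $K_i\le1/(1-\ell_i)$. ∎

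## VI. pNML with an Arbitrary Genie

For a compact set $A\subset\mathbb R^k$, define $A^{(n)}\subset\mathbb R^{kn}$ by repeating each coordinate $n$ times and dividing by $\sqrt n$. This map is an isometry, so it preserves the Gaussian width.

Fix $\tau_1,\dots,\tau_k>0$, and let $u_1,\dots,u_k$ be independent. Each $u_b$ is the sum of a $\mathcal N(0,\frac12)$ variable and a Poisson$(1/(2\tau_b^2))$ number of independent symmetric jumps $\pm\tau_b$. It has mean zero and variance one.

**Theorem 3.** *For every compact $A\subset\mathbb R^k$, convex or not,*

$$\liminf_{n\to\infty}R_{\rm pNML}(A^{(n)})\ge\mathbb E\max_{a\in A}\big(\langle u,a\rangle-\tfrac12|a|^2\big)-\frac12\sum_b\max_{a\in A}a_b^2.$$

*Proof.* A genie selects a point $v\in A$ as a function of the labels, and fits the value $v_b/\sqrt n$ on the $b$-th block of $n$ samples. We will construct random labels $Y$ whose sum on block $b$ is $\sqrt n\,u_b$. For such labels,

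$$\Delta(Y)\ge\max_{a\in A}\big(\langle u,a\rangle-\tfrac12|a|^2\big)-\langle u,v(Y)\rangle.$$

By (1) and (3), it suffices to show that for each block, uniformly over genies,

$$\frac1{\sqrt n}\sum_{j\in\text{block }b}\mathbb E\int t\varphi(t)\,v_b(Y_{-j},t)\,dt=\mathbb E\,[u_bv_b(Y)]+o(1).\tag{11}$$

The blocks will be independent. We condition on the other blocks and drop the index $b$. Implied constants depend only on $A$ and $\tau$.

*The law of the sum.* Gaussian and Poisson integration by parts give, for smooth compactly supported $f$,

$$\mathbb E\,uf(u)=\frac12\mathbb Ef'(u)+\frac1{4\tau}\mathbb E\big[f(u+\tau)-f(u-\tau)\big].$$

Let $\pi$ be the density of $T=\sqrt n\,u$, and let $\psi$ be the uniform density on $[-\tau\sqrt n,\tau\sqrt n]$. The last identity says that

$$T\pi(T)=-\frac n2\,(\pi+\pi*\psi)'(T).\tag{12}$$

The Gaussian component of $u$ also gives $\|\pi'\|_1=O(n^{-1/2})$ and $\|\pi''\|_1=O(n^{-1})$.

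*The labels.* Put $\beta=\log n$. For $|\mu|\le1/(2\beta)$ define the probability density

$$p_\mu(t)=\tfrac12\big(1+\mu t\,\mathbf 1\{|t|\le\beta\}\big)\varphi(t)+\tfrac12\psi(t)\ \ge\ \tfrac14\varphi(t).$$

Draw $\mu$ uniformly from its range, and then draw $Y_1,\dots,Y_{n-1}$ independently from $p_\mu$. Draw $T$ independently, and choose $Y_n$ so that the labels sum to $T$. About half the labels are outliers. The hidden tilt $\mu$ prevents the genie from exploiting the sum of the remaining ones.

Use the coordinates $(y,T)$, where $y=(y_1,\dots,y_{n-1})$, and write $P_\mu(y)=\prod_{j<n}p_\mu(y_j)$. The labels have density $\pi(T)\,\mathbb E_\mu P_\mu(y)$. Let $r_\mu$ be the density of $T-Y_1$ given $\mu$.

Replacing $Y_j$ by $t$ changes the sum to $T-Y_j+t$. The terms with $j<n$ on the left of (11) therefore add up to $n^{-1/2}\int vM\,dy\,dT$, where

$$M(y,T)=\mathbb E_\mu\sum_{j<n}y_j\varphi(y_j)\,r_\mu(T-y_j)\prod_{l<n,\ l\ne j}p_\mu(y_l).$$

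The term $j=n$ contributes $O(n^{-1/2})$. Since $v$ is bounded, (11) will follow from

$$\big\|M-T\pi(T)\,\mathbb E_\mu P_\mu(y)\big\|_1=O(\log n).\tag{13}$$

*Proof of (13).* All errors below are in $L^1$. By Taylor's formula,

$$r_\mu(T-y_j)=r_\mu(T)-y_jr_\mu'(T)+O(y_j^2/n).$$

The remainders contribute $O(1)$ to $M$.

For the zeroth-order term, note that

$$\sum_{j<n}y_j\varphi(y_j)\prod_{l\ne j}p_\mu(y_l)=2\,\partial_\mu P_\mu(y)+O(n\varphi(\beta)),$$

and $n\varphi(\beta)\to0$. Integration by parts in $\mu$ gives

$$\big\|\mathbb E_\mu[r_\mu\,\partial_\mu P_\mu]\big\|_1\le2\beta+\sup_\mu\|\partial_\mu r_\mu\|_1\le2\beta+1.$$

So the zeroth-order term is $O(\log n)$.

The first-order term is

$$-\mathbb E_\mu\Big[r_\mu'(T)\,P_\mu(y)\sum_{j<n}\frac{y_j^2\varphi(y_j)}{p_\mu(y_j)}\Big].$$

Under $P_\mu$ the summands are independent, with mean $1$ and second moment at most $12$. Replacing their sum by $n$ costs $O(\sqrt n)\,\|r_\mu'\|_1=O(1)$.

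The first mixture component of $p_\mu$ has a bounded first absolute moment. Convolving $\pi'$ with it, or with its reflection, changes $\pi'$ by $O(\|\pi''\|_1)$. Hence

$$r_\mu'=\tfrac12(\pi+\pi*\psi)'+O(1/n).$$

By (12), the first-order term equals $T\pi(T)\,\mathbb E_\mu P_\mu+O(1)$. This proves (13). ∎

*Proof of the lower bound in Theorem 1.* Take nonzero $x_1,\dots,x_k\in\mathcal X$. Put $s^2=\sum_b\|x_b\|^2$ and $\tau_b=s/\|x_b\|$.

The total number of jumps is Poisson with mean $1/2$. Each jump adds to $\sum_bu_bx_b$ a vector of norm $s$ with an independent sign. Averaging over one such sign gives

$$\mathbb E\Big\|\sum_bu_bx_b\Big\|\ge(1-e^{-1/2})\,s\ge s/3.$$

Now use the design that consists of $n$ copies of each $\epsilon x_b/\sqrt n$. Theorem 3 and Lemma 1(b) give

$$\liminf_nR_{\rm pNML}\ge\frac{\epsilon s}3-\epsilon^2s^2,\qquad R^*\le\epsilon\,\mathbb E\Big\|\sum_bZ_bx_b\Big\|.$$

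Divide, let $\epsilon\to0$, and take the supremum over $x_1,\dots,x_k$. ∎

## VII. Learnable Space

Under cotype 2, the learnable space has the form found in [1]. Each column of $\Lambda^{1/2}$ lies in $V$, so it is the vector of values of a linear functional on the design. Hence $\Lambda$ is the Gram matrix of Euclidean vectors $\tilde x_i$ that are obtained from the $x_i$ by one linear map. If $(\eta_j,w_j)$ are the eigenpairs of $\sum_{l\ne i}\tilde x_l\tilde x_l^T$, then

$$\log\frac1{1-\ell_i}=\log\Big(1+\sum_j\frac{\langle\tilde x_i,w_j\rangle^2}{1+\eta_j}\Big).$$

The map depends on the training and test features, but on no label.

The proof of the converse uses large labels. The next theorem shows that with bounded labels and predictions, the loss is at most logarithmic for every norm. For $S\subset\{1,\dots,N\}$, let $A_S$ be the restriction of $A$ to the samples in $S$.

**Theorem 4.** *Let $A\subset[-L,L]^N$ be compact, convex and symmetric, with $L\ge1$. There is a genie such that, for every $y\in[-L,L]^N$ and every $S$,*

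$$\Delta(y)\le cL^2\log^2(2N)\,R^*(A),\qquad0\le\sum_{i\in S}\Gamma_i\le cL^2\log^2(2N)\,R^*(A_S),$$

*where $c$ is a universal constant.*

Thus the pNML regret is small on average over any region where the class is learnable, however complex the class is elsewhere.

*Proof.* Let $\Pi$ be the Euclidean projection onto $A$. Let $\xi$ have independent coordinates with density $e^{-|t|/L}/(2L)$, and take $g(y)=\mathbb E\,\Pi(y+\xi)$. Below, $c$ may change from line to line.

Since $\partial_i\Pi_i\ge0$ almost everywhere, shifting the density of $\xi_i$ gives

$$0\le\partial_ig_i(y_{-i},t)\le e^{|t-y_i|/L}\,\partial_ig_i(y).$$

By (4) and the bounds $|g_i|,|y_i|\le L$, followed by integration by parts,

$$0\le\Gamma_i\le K_i-1\le cL\,\partial_ig_i(y)=c\,\mathbb E\big[\operatorname{sgn}(\xi_i)\,\Pi_i(y+\xi)\big].$$

Let $b=\Pi(y+\xi)-\Pi(y+\xi\mathbf 1_{S^c})$. The second projection is independent of $\xi_S$. Firm nonexpansiveness of $\Pi$ gives $|b_S|^2\le\langle\xi_S,b_S\rangle$. Hence, with $\zeta=\xi_S+\operatorname{sgn}\xi_S$,

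$$\sum_{i\in S}\Gamma_i\le c\,\mathbb E\langle\operatorname{sgn}\xi_S,b_S\rangle\le c\,\mathbb E\max_{b\in2A_S}\big(\langle\zeta,b\rangle-|b|^2\big).\tag{14}$$

For $\Delta$, put $b=\Pi(y+\xi)-\Pi(y)$. Optimality of $\Pi(y+\xi)$ gives

$$|y-\Pi(y+\xi)|^2-|y-\Pi(y)|^2\le2\langle\xi,b\rangle-|b|^2.$$

By Jensen's inequality, $2\Delta$ is at most the last expectation in (14), with $S$ the whole sample and $\zeta=2\xi$.

In either case, condition on the magnitudes $|\zeta_i|$ and put $s=\max(4,2\|\zeta\|_\infty)$. Each $\zeta_i$ is dominated by $sZ_i$ in convex order, and $2A_S\subset(s/2)A_S$. The conditional expectation of the maximum is therefore at most

$$\frac{s^2}2\,\mathbb E\max_{a\in A_S}\big(\langle Z,a\rangle-\tfrac12|a|^2\big).$$

Apply (5) and the bound $\mathbb Es^2\le cL^2\log^2(2N)$. ∎

## VIII. Examples

The spaces $L^q$ with $1\le q\le2$ have universally bounded cotype 2 constants, and so does the trace class [19]. By Theorem 2, the ridge pNML is optimal up to a universal constant under every $\ell_p$ constraint with $2\le p\le\infty$, and under a spectral norm constraint. This holds in every dimension and on every design.

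For an $\ell_p$ constraint on $M$ parameters with $1\le p<2$, the price is $M^{1/p-1/2}$ up to logarithmic factors. For a nuclear norm constraint on $M\times M$ matrices, it is $\sqrt M$ up to a logarithmic factor. In both cases $C$ is bounded below by testing (2) on the standard basis, and above by comparison with the Euclidean norm.

For penalized genies, two copies of each input can already prevent learning.

**Proposition 5.** *Suppose that the values of a class on $k$ inputs form a compact set containing $\pm\sqrt k$ times every coordinate vector. Present each input twice, so that $N=2k$. Then the pNML of every penalized genie has regret at least $N/30$ on some label sequence.*

*Proof.* Put $\rho=\sqrt k$. We may assume that the regret never exceeds $k$. Since $\Gamma_i\ge0$, this gives $\Delta\le k$ everywhere.

Suppose that the labels of pair $b$ sum to $T$ and every other pair sums to zero. The fitted value on pair $b$ is then a subgradient of the convex function

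$$T\mapsto\max_a\big(Ta_b-|a|^2-\Psi(a)\big),$$

where $a\in\mathbb R^k$ ranges over the class. Outside a countable set, it is a nondecreasing function $\gamma(T)$ of $T$ alone.

At $T=4\rho$, comparison with $\rho$ times the $b$-th coordinate vector gives $k\ge\Delta\ge3k-4\rho\gamma$. So $\gamma\ge\rho/2$ there, and likewise $\gamma\le-\rho/2$ at $T=-4\rho$. The inverse of $\gamma$ thus satisfies $|T(v)|\le4\rho$ for $|v|<\rho/2$.

Give pair $b$ the labels $(z_b,-z_b)$. By (4), its first sample has

$$K\ge1+\int_{-\rho/2}^{\rho/2}\varphi\big(z_b+T(v)-v\big)\,dv.$$

The average of this integral over $z_b\in[-6\rho,6\rho]$ is at least $\Pr(|Z|\le1.5)/12>1/14$. Some $z_b$ therefore gives $\Gamma\ge\log(15/14)\ge1/15$. The choice for one pair does not affect the others, so the total regret is at least $k/15$. ∎

**The lasso.** Take the standard basis of $\mathbb R^k$ as inputs, with the constraint $\|\theta\|_1\le\sqrt k$. Proposition 5 applies, while Lemma 1(b) gives $R^*\le\sqrt{2N\log N}$.

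**ReLU networks.** Take the inputs $1/k,2/k,\dots,1$ and the networks, of any width,

$$f(z)=\sum_jc_j(z-t_j)_+,\qquad t_j\in[0,2],\qquad\sum_j|c_j|\le4k^{3/2}.$$

Three neurons produce a spike of height $\pm\sqrt k$ at any one input, so Proposition 5 applies.

These networks are differences of convex functions whose values and Lipschitz constants are $O(k^{3/2})$. Their sup-norm entropy at scale $\epsilon$ is $O((k^{3/2}/\epsilon)^{1/2})$ [20]. The Euclidean entropy of $A$ at scale $r$ is therefore $O(k/\sqrt r)$. By Dudley's integral, the intersection of $A$ with any ball of radius $r$ has Gaussian width $O(\sqrt k\,r^{3/4})$.

For every $r$, $\log\mathcal W(A)$ is at most a constant times the sum of this entropy and this local width [8, Theorem 1.3]. Taking $r=k^{2/5}$ gives $R^*=O(N^{4/5})$.

In both examples the optimal regret per sample tends to zero, while that of the pNML stays at least $1/30$ under every penalty.

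## IX. Conclusions

For norm-constrained regression on individual sequences, the pNML certifies learnability up to a constant exactly when the feature space has cotype 2. Whenever any choice of genies achieves this on all designs, ridge genies achieve it too. In this sense the learnable space of [1] covers every case in which the method is uniformly optimal. For other norms the obstruction comes from large labels, and bounded problems admit a local guarantee.

A factor $\log C$ separates the two bounds in Theorem 1, and we do not know whether it can be removed. The converse concerns the pNML of a genie that selects a model from the class. It does not cover variants that also multiply the predictive density by a luckiness weight [5], [7]. The corresponding characterization for classification remains open.
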